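# A short proof of asymptotic normality for debiased inference on risk heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Maity and Dubin (2026) compare covariate-specific risks in a majority and a minority group through an orthogonal score equation. Their main theorem states that its solution is asymptotically normal. We derive this limit from one algebraic identity, with no functional derivatives or maximal inequalities. The argument covers vector targets, a misspecified working model and an estimated projection matrix, and it shows that a consistent solution exists. One hypothesis of the original theorem appears only in a supplement that we have not seen. We therefore prove the theorem both under sample splitting and under a Donsker condition, and we identify the necessary and sufficient condition for the underlying linear expansion. An example shows that some hypothesis of this kind is needed.

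## 1 Introduction

A diagnosis need not carry the same risk in every patient group. In the intensive care data analysed by Xu et al. (2026), Asian and Caucasian patients have nearly equal mortality overall, yet after cardiac arrest the rates are about 41% and 21%. The first figure rests on 27 patients, so the contrast calls for covariate adjustment and a standard error. Following Maity et al. (2024), Xu et al. work with models such as

$$
\operatorname{logit}\mathbb P(Y=1\mid X,\text{minority})-\operatorname{logit}\mathbb P(Y=1\mid X,\text{majority})=\alpha^\top X. \tag{1}
$$

Their Theorem 1 gives the normal limit of a debiased estimator of a block $\beta$ of $\alpha$.

Earlier work offers a general route to such limits. One proves Neyman orthogonality and then checks the derivative and entropy conditions of Chernozhukov et al. (2018, Theorem 3.3), a result that rests on a maximal inequality. Liu et al. (2021) and Zhou et al. (2026) treat related logistic and Poisson models within this framework. Xu et al. also begin with a separate orthogonality lemma. The closest earlier construction is that of Gao and Hastie (2021), who extend Robinson (1988) to exponential families and prove a rate of convergence. Their modified propensity score is the weight $1-\kappa$ used below.

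Two features make the general route laborious here. The score contains a weight $\kappa$ that depends on every parameter, including $\beta$. It also contains a matrix $\Lambda$, defined by a least-squares problem that involves $\kappa$.

We avoid calculating the derivatives of either. After factoring out $\Lambda$, we write the score as a weight times a residual and subtract its true value. The difference is a mean-zero term, plus a linear term, plus a quadratic remainder. Expanding a product in this way is an established idea in work on Riesz representers (Chernozhukov et al., 2021; van der Laan et al., 2025). The separation of bias from empirical error, and the use of Chebyshev's inequality under sample splitting, are also standard (Andrews, 1994; Kennedy, 2022). The fixed-point argument for existence goes back to Aitchison and Silvey (1958).

Our contribution is to arrange these ideas into a direct proof that (i) needs no orthogonality lemma or general theorem on estimating equations; (ii) derives the rate of the estimated $\Lambda$ and the existence of a consistent solution; and (iii) uses only second moments, with no overlap or uniform consistency condition. Section 2 gives the identity and the theorem, and explains how our hypotheses relate to the original ones. Section 3 gives the example and Section 4 discusses scope. The appendices contain the regularity conditions and the proof.

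## 2 Methodology

### 2.1 Problem setup

Let $Z_i=(X_i,Y_i,T_i)$, $i\le N$, be independent draws from a fixed law $P$. Here $X\in\mathcal X\subseteq\mathbb R^d$, and $T\in\{0,1\}$ equals one in the majority group. Split $X=(U,V)$ and $\alpha=(\beta,\delta)$, with $U,\beta\in\mathbb R^p$. Let $\sigma=\Psi'$ be the inverse link, and write

$$
\theta=\xi(X)+(1-T)\alpha^\top X
$$

for the predictor with baseline $\xi$. The pair $(\alpha^\star,\xi^\star)$ minimizes $\mathbf E[\Psi(\theta)-Y\theta]$, and $\pi^\star(X)=\mathbb P(T=1\mid X)$. We are given estimates $\hat\delta,\hat\xi,\hat\pi$, with $0\le\hat\pi\le1$.

A star means evaluation at $(\alpha^\star,\xi^\star,\pi^\star)$, and we usually omit the argument $X$. We write $P_Nf$ for the sample average of $f$, and $Pf$ for its integral over a new observation with all estimates held fixed. Norms of vectors and matrices are Euclidean.

### 2.2 The orthogonal score as a product

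Put

$$
\kappa=\frac{\pi\sigma'(\xi)}{\pi\sigma'(\xi)+(1-\pi)\sigma'(\xi+\alpha^\top X)},\qquad w=(1-T)\kappa\,\sigma'(\theta). \tag{2}
$$

Checking $T=0$ and $T=1$ separately shows that the score in Eq. (9) of Xu et al. is

$$
S=\Gamma F,\qquad \Gamma=(I_p,\,-\Lambda),\qquad F=X(\kappa-T)\{\sigma(\theta)-Y\}. \tag{3}
$$

They give a population and a sample version of $\Lambda$, and we allow either:

$$
\Lambda_0=\arg\min_\Lambda P\big[w\|U-\Lambda V\|^2\big],\qquad
\hat\Lambda=\arg\min_\Lambda\Big\{P_N\big[w\|U-\Lambda V\|^2\big]+\tfrac{\lambda}{N}\mathcal R(\Lambda)\Big\}.
$$

Both vary with $\beta$ through $w$. When $p=d$, take $\Gamma=I_p$. The debiased estimator $\hat\beta$ solves

$$
P_N S(\beta,\hat\delta,\hat\xi,\hat\pi)=0. \tag{4}
$$

Let $\Lambda^\star$ be $\Lambda_0$ at the true parameters, and define

$$
J=P[w^\star XX^\top],\qquad A=P\big[w^\star(U-\Lambda^\star V)(U-\Lambda^\star V)^\top\big],\qquad \Omega=\operatorname{var}(S^\star).
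$$

The normal equations $P[w^\star(U-\Lambda^\star V)V^\top]=0$ give

$$
\Gamma^\star J=(A,\,0). \tag{5}
$$

Next, set $\varepsilon=\sigma(\theta^\star)-Y$ and $\zeta=(\kappa^\star-T)\sigma'(\theta^\star)$. By (2), we have $(1-T)\zeta=w^\star$ and

$$
\mathbf E[\zeta\mid X]=(1-\pi^\star)\kappa^\star\sigma'(\xi^\star+\alpha^{\star\top}X)-\pi^\star(1-\kappa^\star)\sigma'(\xi^\star)=0. \tag{6}
$$

Subtracting $F^\star=X(\kappa^\star-T)\varepsilon$ from $F$ leaves

$$
F-F^\star=X(\kappa-\kappa^\star)\varepsilon+X(\kappa-T)\{\sigma(\theta)-\sigma(\theta^\star)\}. \tag{7}
$$

The linear part of the last term is $X\zeta(\theta-\theta^\star)=X\zeta(\xi-\xi^\star)+w^\star XX^\top(\alpha-\alpha^\star)$. Separating it yields the identity on which the proof rests:

$$
F-F^\star=m+w^\star XX^\top(\alpha-\alpha^\star)+\rho, \tag{8}
$$

where

$$
\begin{aligned}
m&=X\{(\kappa-\kappa^\star)\varepsilon+(\xi-\xi^\star)\zeta\},\\
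\rho&=X(\kappa-\kappa^\star)\{\sigma(\theta)-\sigma(\theta^\star)\}
+X(\kappa^\star-T)\{\sigma(\theta)-\sigma(\theta^\star)-\sigma'(\theta^\star)(\theta-\theta^\star)\}.
\end{aligned}
$$

The first-order condition for $\xi^\star$ is $\mathbf E[\varepsilon\mid X]=0$. Since $\kappa$ and $\xi$ are functions of $X$, this condition and (6) give $Pm=0$ at every parameter value. By (5), multiplication by $\Gamma^\star$ turns the mean of the middle term into $A(\beta-\beta^\star)$. The remainder $\rho$ is quadratic in the errors and does not involve $Y$.

### 2.3 Statistical inference

The first two assumptions are those of Xu et al.

**Assumption 1.** The set $\mathcal X$ is bounded.

**Assumption 2.** Each of $\|\hat\delta-\delta^\star\|$, $\|\hat\xi-\xi^\star\|_{L^2(P)}$ and $\|\hat\pi-\pi^\star\|_{L^2(P)}$ is $o_p(N^{-1/4})$.

These norms do not control the fitted values at the sample points, which are the values that enter (4). Either of two customary conditions supplies that control.

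**Assumption 3.** One of the following holds.

- **(a) Sample splitting.** The indices are partitioned into a fixed number of nonrandom blocks, and the pair $(\hat\xi,\hat\pi)$ used on each block is independent of that block. The other assumptions apply to each pair.
- **(b) No splitting.** With probability tending to one, a fixed $P$-Donsker class contains the entries of $F^\star$, and those of $F$ and $wXX^\top$ at $(\beta,\hat\delta,\hat\xi,\hat\pi)$ for all $\beta$ in a fixed neighbourhood of $\beta^\star$.

Case (a) includes cross-fitting and an external training sample, and $\hat\delta$ may use all the data. In this case $Pf$ denotes the average of the blockwise integrals, weighted by block size.

In case (b) we use only two basic properties of a Donsker class (van der Vaart and Wellner, 1996, Section 2.1.2). First, $(P_N-P)f=O_p(N^{-1/2})$ uniformly over the class. Second, for any $\gamma_N\to0$, we have $(P_N-P)(f-f')=o_p(N^{-1/2})$ uniformly over pairs with $P(f-f')^2\le\gamma_N$.

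Assumption 4 in Appendix A lists the remaining conditions, which concern the residual, the link and the definition of $\Lambda$. Call $\hat\beta$ a *consistent solution* if it solves (4) with probability tending to one and $\hat\beta\to\beta^\star$ in probability.

**Theorem 1.** *Let Assumptions 1, 2 and 4 hold, and let $A$ be invertible. Then $A=\mathbf E[\partial_\beta S(Z,\beta^\star,\delta^\star,\xi^\star,\pi^\star)]$, and the following hold.*

*(i) Under Assumption 3, with $\Lambda=\Lambda_0$ or $\Lambda=\hat\Lambda$, a consistent solution exists. Every consistent solution satisfies*

$$
\sqrt N(\hat\beta-\beta^\star)=-A^{-1}\sqrt N\,P_NS^\star+o_p(1), \tag{9}
$$

*and hence*

$$
\sqrt N(\hat\beta-\beta^\star)\to\mathbf N\big(0,\;A^{-1}\Omega A^{-\top}\big)\quad\text{in distribution.}
$$

*(ii) Without Assumption 3, let $\hat\beta$ be a consistent solution computed with $\Lambda_0$, or with any matrix $\Lambda$ such that*

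$$
\|\Lambda-\Lambda^\star\|=O_p\big(N^{-1/4}+\|\beta-\beta^\star\|\big) \tag{10}
$$

*at $\beta=\hat\beta$. Then (9) holds if and only if, at $(\hat\beta,\hat\delta,\hat\xi,\hat\pi)$,*

$$
\Delta:=(P_N-P)(S-S^\star)=o_p\big(N^{-1/2}+\|\hat\beta-\beta^\star\|\big). \tag{11}
$$

Xu et al. define their estimator as the solution of (4). When that solution is unique, part (i) shows that it is consistent and has the stated limit. When there are several, one may take a solution nearest to any consistent pilot estimate.

**Remark 1 (The supplementary assumption).** The original theorem also invokes Assumption S2 of an online supplement. We have seen neither that assumption nor the proof given there, so we cannot match the two sets of hypotheses word for word. Part (ii) addresses this. In its setting, any assumption that yields the expansion (9) must imply both consistency and (11), so no weaker hypothesis could replace these two. Part (i) establishes both from Assumption 3.

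## 3 An example

The hypotheses printed in the article itself do not suffice for the limit. Take the identity link and $d=p=1$. Let $X$, $Y$ and $T$ be independent, with $X$ uniform on $[1,2]$, $Y$ uniform on $\{-1,1\}$, and $\mathbb P(T=1)=\pi_0\in[1/2,1)$. Then $\xi^\star=0$, $\beta^\star=0$ and $A=\Omega=\pi_0(1-\pi_0)\mathbf EX^2$.

Put $\hat\pi=\pi_0$. Let $\hat\xi(X_i)=Y_i$ when $T_i=1$, and let $\hat\xi=0$ elsewhere. This function minimizes the majority-group squared loss with penalty $\int_1^2\xi^2$. The errors in Assumption 2 are zero, the data are bounded, and the loss is smooth. However, every majority term in (4) vanishes, so

$$
\hat\beta=\frac{\sum_i(1-T_i)X_iY_i}{\sum_i(1-T_i)X_i^2}.
$$

Its asymptotic variance is $\{(1-\pi_0)\mathbf EX^2\}^{-1}$, which is $\pi_0$ times the value in Theorem 1. Thus Assumption 3 cannot simply be deleted. Escanciano and Gazzei (2026, Appendix C.2) give a related example in which a fast nuisance rate fails to imply stochastic equicontinuity.

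## 4 Discussion

Identity (8) supplies the orthogonality, the Jacobian and the remainder bound together. Under sample splitting, the only probabilistic tools added to it are the inequalities of Markov and Chebyshev and the ordinary central limit theorem. For the logistic and identity links, the baseline and its estimate may be unbounded.

As in the statement of the original theorem, the law $P$, and therefore $d$, is fixed. Xu et al. also comment on sparse nuisance vectors of growing dimension. We make no claim about that regime.

## Appendix A. Extra assumption

**Assumption 4 (Regularity).**

1. **Residual.** $\mathbf E\varepsilon^2<\infty$, $\mathbf E[\varepsilon\mid X]=0$ and $\mathbf E[(1-T)X\varepsilon]=0$.
2. **Link.** On an interval $I$, the function $\sigma$ is twice differentiable, $\sigma'>0$, and $\sigma'$ and $\sigma''/\sigma'$ are bounded. When Assumption 3(a) is used, $\sigma'''/\sigma'$ also exists and is bounded there. For some $r>0$, both $\xi(x)$ and $\xi(x)+\alpha^\top x$ lie in $I$ whenever $x\in\mathcal X$, $\xi\in\{\xi^\star,\hat\xi\}$ and $\|\alpha-\alpha^\star\|\le r$.
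3. **Projection.** The minimizer $\Lambda^\star$ is unique, that is, the block $J_{VV}$ is invertible. When $\hat\Lambda$ is used, $\mathcal R$ is a fixed finite convex function and $0\le\lambda=O_p(N^{3/4})$.

The moment bound in item 1 follows from Assumption 3 of Xu et al. The two equations hold if the working model is correct. Otherwise they are the first-order conditions of the population problem with unrestricted baseline.

Item 2 is automatic, with $I=\mathbb R$, for the identity and logistic links. For the latter, $\sigma''/\sigma'=1-2\sigma$ and $\sigma'''/\sigma'=1-6\sigma+6\sigma^2$. It holds for the log link when the baselines are uniformly bounded above, and for any $C^3$ inverse link on $\mathbb R$ with $\sigma'>0$ when they are uniformly bounded.

Item 3 covers unpenalized, lasso and ridge estimates of $\Lambda$.

## Appendix B. Proof of Theorem 1

Fix any deterministic $r_N\to0$. Unstarred quantities are evaluated at $\alpha=(\beta,\hat\delta)$, $\xi=\hat\xi$ and $\pi=\hat\pi$. Write

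$$
a=\|\alpha-\alpha^\star\|,\qquad b=\|\beta-\beta^\star\|,\qquad q=|\hat\xi-\xi^\star|+|\hat\pi-\pi^\star|.
$$

Stochastic orders are uniform over $b\le r_N$. They therefore apply at any consistent $\hat\beta$, by letting $r_N$ decrease slowly enough. With probability tending to one, $a\le r$ throughout this range.

Call a term *negligible* if it is $o_p(N^{-1/2}+b)$. Assumption 2 gives $Pq^2=o_p(N^{-1/2})$ and $a\le b+o_p(N^{-1/4})$. Hence

$$
Pq^2,\qquad a^2,\qquad a\cdot O_p(N^{-1/4}+b)\qquad\text{are negligible.} \tag{12}
$$

**Step 1: Elementary bounds.** Write

$$
\kappa=\frac{\pi}{\pi+(1-\pi)e^u},\qquad u=\log\sigma'(\xi+\alpha^\top x)-\log\sigma'(\xi).
$$

For fixed $x$, the values $(\alpha,\xi,\pi)$ with $a\le r$, $\xi\in I$, $\xi+\alpha^\top x\in I$ and $\pi\in[0,1]$ form a convex set. On this set $u$ is bounded and has bounded gradient, because $\log\sigma'$ is Lipschitz and $x$ is bounded. The denominator of $\kappa$ is at least $e^{-|u|}$. So $\kappa$ is Lipschitz, uniformly in $x$. When $\sigma'''/\sigma'$ is bounded, the same holds for the gradient of $\kappa$.

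Since $\sigma$ and $\sigma'$ are Lipschitz on $I$, there is a constant $C$ such that

$$
|\kappa-\kappa^\star|+|w-w^\star|+|\sigma(\theta)-\sigma(\theta^\star)|\le C(a+q),\qquad \|\rho\|\le C(a^2+q^2). \tag{13}
$$

The vector $F^\star=(1-T)X\varepsilon-(1-\kappa^\star)X\varepsilon$ has mean zero and finite variance by Assumption 4, and so does $S^\star$.

At the true parameters, $\partial_\beta F=X\varepsilon(\partial_\beta\kappa)^\top+w^\star XU^\top$, and the first term has mean zero. Any dependence of $\Lambda_0$ on $\beta$ adds to $\partial_\beta S$ only a fixed linear function of $F^\star$. Thus (5) gives $\mathbf E[\partial_\beta S]=A$.

**Step 2: The expansion, and part (ii).** By (13), $P[wXX^\top]-J=O(a+Pq)=O_p(N^{-1/4}+b)$. The map $G\mapsto G_{UV}G_{VV}^{-1}$ is Lipschitz near $J$, so $\Lambda_0$ satisfies (10).

Now let $\Lambda$ be any matrix satisfying (10). Integrate (8), use $Pm=PF^\star=0$, and multiply by $\Gamma$. By (5) and (13),

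$$
PS=A(\beta-\beta^\star)+(\Gamma-\Gamma^\star)J(\alpha-\alpha^\star)+O_p(a^2+Pq^2).
$$

The last two terms are negligible by (12). Since $P_NS=P_NS^\star+PS+\Delta$,

$$
P_NS=P_NS^\star+A(\beta-\beta^\star)+\Delta+o_p(N^{-1/2}+b). \tag{14}
$$

At a consistent solution the left side is zero. If $\Delta$ is negligible, invertibility of $A$ gives $b\le O_p(N^{-1/2})+o_p(1)\,b$. Hence $b=O_p(N^{-1/2})$, and (14) becomes (9). The normal limit follows from the central limit theorem. Conversely, substituting (9) into (14) shows that $\Delta$ is negligible. This proves part (ii).

**Step 3: Empirical errors.** We show that Assumption 3 implies

$$
(P_N-P)(F-F^\star)\ \text{is negligible},\qquad (P_N-P)[wXX^\top]=O_p(N^{-1/4}+b). \tag{15}
$$

By (13) and $|\kappa-\kappa^\star|\le1$, for every $t>0$,

$$
P[\varepsilon^2(\kappa-\kappa^\star)^2]\le 2C^2t^2(a^2+Pq^2)+P[\varepsilon^2\mathbf 1\{|\varepsilon|>t\}]. \tag{16}
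$$

Letting $N$ and then $t$ tend to infinity shows that the left side is $o_p(1)$.

In case (b), (7), (13) and (16) give $P\|F-F^\star\|^2=o_p(1)$. The two Donsker properties then give (15).

In case (a), let $m_0$ be $m$ evaluated at $(\alpha^\star,\hat\xi,\hat\pi)$. It has mean zero for each fitted pair, and $P\|m_0\|^2=o_p(1)$ by (16) with $a=0$ and the boundedness of $\zeta$. On each block, condition on the pair used there. Apply Chebyshev's inequality to $m_0$ and Markov's inequality to $q^2$, and sum over the blocks:

$$
P_Nm_0=o_p(N^{-1/2}),\qquad P_Nq^2=o_p(N^{-1/2}).
$$

Let $g(X)$ be the gradient of $\kappa$ in $\alpha$ at the true parameters. The gradient of $\kappa$ is bounded and Lipschitz, so

$$
m-m_0=X\varepsilon g^\top(\alpha-\alpha^\star)+O\big(a\,|\varepsilon|\,(a+q)\big).
$$

The fixed function $X\varepsilon g^\top$ has mean zero and finite variance, so its sample average is $O_p(N^{-1/2})$. By Cauchy–Schwarz, $P_N[|\varepsilon|(a+q)]=O_p(N^{-1/4}+b)$. Thus $(P_N-P)m=P_Nm$ is negligible by (12).

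Applying $P_N-P$ to the other two terms of (8) gives $O_p(aN^{-1/2})$ and $O(a^2+P_Nq^2+Pq^2)$, both negligible. Finally, by (13),

$$
(P_N-P)[wXX^\top]=(P_N-P)[w^\star XX^\top]+O(a+P_Nq+Pq)=O_p(N^{-1/4}+b).
$$

This proves (15).

**Step 4: The estimated projection.** Let $G=P_N[wXX^\top]$. By (15) and Step 2, $G-J=O_p(N^{-1/4}+b)$. So the unpenalized minimizer $\tilde\Lambda=G_{UV}G_{VV}^{-1}$ satisfies (10). Comparing the penalized criterion at $\hat\Lambda$ and at $\tilde\Lambda$ gives

$$
\lambda_{\min}(G_{VV})\|\hat\Lambda-\tilde\Lambda\|^2\le\tfrac\lambda N\{\mathcal R(\tilde\Lambda)-\mathcal R(\hat\Lambda)\}\le O_p(N^{-1/4})\,\|\hat\Lambda-\tilde\Lambda\|.
$$

The second inequality uses a subgradient of $\mathcal R$ at $\tilde\Lambda$, and such subgradients are bounded near $\Lambda^\star$. Hence $\hat\Lambda$ satisfies (10) too.

For either choice of $\Lambda$, it follows from (10) and (15) that

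$$
\Delta=\Gamma(P_N-P)(F-F^\star)+(\Gamma-\Gamma^\star)P_NF^\star
$$

is negligible. By Step 2, every consistent solution satisfies (9).

**Step 5: Existence.** Take $r_N=N^{-1/4}$ and define $\Phi(\beta)=\beta-A^{-1}P_NS$ on the ball $b\le r_N$. With probability tending to one, $\Phi$ is continuous. Indeed, $F$ is continuous in $\beta$, and $\Lambda$ minimizes a uniformly strongly convex criterion whose coefficients are continuous in $\beta$. By (14) and Step 4, uniformly on the ball,

$$
\Phi(\beta)-\beta^\star=-A^{-1}P_NS^\star+o_p(N^{-1/2}+b)=o_p(N^{-1/4}).
$$

So, with probability tending to one, $\Phi$ maps this closed ball continuously into itself. Brouwer's theorem then gives a fixed point, which is a solution of (4) within $N^{-1/4}$ of $\beta^\star$. This completes part (i). $\blacksquare$
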